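\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Memorizing Templates and Bayes Consistency]{Memorizing Templates Make Max-Margin Structured Prediction Bayes Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The structured hinge loss is not Fisher consistent, so a Structural SVM that attains the smallest expected hinge loss can still predict badly. Multiple Template Learning (MTL) uses this loss, but it is run with a trade-off parameter $C$ proportional to the sample size $n$, and with templates specific enough to memorize much of the training set. We ask what MTL learns when a template does memorize. We show that for every $C\ge n$, including the hard margin, memorization repairs the loss. When all outputs have conditional probability bounded away from zero and the templates satisfy explicit conditions, the learned compatibility function converges to the negative conditional risk. Consequently, unmodified MTL with context templates of all lengths is Bayes consistent for sequence labeling and dependency parsing. The threshold is exact: for every fixed ratio $C/n<1$, consistency can fail for parsing sentences of at most three words. In the consistent regime, the learned interaction between adjacent tags vanishes, and so does the learned weight of every fixed template, however informative. We also show that the guarantee fails for every $p$-block norm with $1<p<\infty$.
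\end{abstract}

\maketitle

Structural Support Vector Machines (Structural SVMs) \cite{Taskar,Tsochantaridis} predict sequences and trees by maximizing a learned compatibility function. In natural language processing, the features of this function come from templates, each of which pairs a piece of the output with a window of the input. Mao and Tsang \cite{MaoTsang} proposed Multiple Template Learning (MTL), which penalizes the square of the sum of the norms of the templates. Their aim is to let a user add templates freely and read off the importance of each one from its learned weight.

Two aspects of their experiments lie outside the usual statistical theory. First, the average loss is multiplied by $C=\gamma n$, with $\gamma$ between $10^{-2}$ and $10^2$, whereas standard consistency arguments need $C/n\to0$. Second, the templates generate millions of features. A sufficiently long window occurs only once in a corpus, and its template can fit any labels. Both aspects suggest overfitting. Yet the segmentation results in \cite{MaoTsang} are strongest for large $C$, and the parser is trained with $C=100n$. We therefore ask: \emph{what does MTL converge to when $C$ is proportional to $n$ and some of its templates memorize?}

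Avoiding overfitting would not guarantee a good limit. The max-margin loss is Fisher inconsistent already for three classes \cite{Zhang,Liu}, and its consistency for structured outputs requires very restrictive conditions on the cost \cite{NowakCons,FeiLuo}. The known general remedies change the loss, and sometimes the decoder. They include quadratic surrogates \cite{Ciliberto,Osokin}, projection losses \cite{Blondel} and max-min margins \cite{NowakM4N}. For flat multi-class problems, smoothing the hinge is enough \cite{Lapin}.

Memorization is known to change the loss that a learner effectively minimizes. Freund and Schapire \cite{FreundSchapire} used a private coordinate for each example as a slack variable. Shamir \cite{Shamir} showed that high-dimensional binary max-margin classifiers implicitly minimize a weighted squared hinge, and Zhou \emph{et al.} \cite{Zhou} developed a Moreau envelope theory for Gaussian features. Wang \emph{et al.} \cite{Wang} related the multi-class SVM to interpolation under high-dimensional Gaussian models. In fixed dimension, interpolation with standard norms is inconsistent \cite{RakhlinZhai,Karhadkar}, and it can be made consistent by adding a specially designed spike component \cite{Haas,KurBizeul}. These works do not treat structured outputs. Template features are also far from Gaussian, and they do not separate into signal and spikes: between the short windows and the memorizing ones lie windows that occur a few times each.

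To the best of our knowledge, this paper gives the first Bayes consistency theorem for the unmodified structured hinge objective, with its usual decoder, on general sequences and trees. The main contributions are the following.
\begin{itemize}
\item We prove a finite-sample bound for MTL with any $C\ge n$ and any finite output structure. The learned scores estimate the negative conditional risks. The bound does not depend on the number of features in the large templates.
\item We deduce Bayes consistency for sequence labeling and dependency parsing, with raw feature counts, correlated outputs and context templates of all lengths. No parameter needs tuning.
\item We show that $C=n$ is the exact threshold. For each $\gamma<1$, MTL with $C=\gamma n$ is inconsistent on a parsing problem that it solves for all $C\ge n$.
\item We show that the learned transitions lose their interaction terms, and that the template weights do not measure importance in this regime.
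\item We show that no $p$-block norm with $1<p<\infty$ tolerates arbitrarily many long templates. This includes the ordinary Structural SVM.
\end{itemize}

Section~\ref{sec:main} presents the model and the consistency results. Section~\ref{sec:p} treats $p$-block norms. Section~\ref{sec:show} examines sequence labeling and dependency parsing, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Multiple Template Learning with Memorization}\label{sec:main}

\subsection{Memorizing Templates}\label{sec:templates}

Let $(X_i,Y_i)_{i=1}^n$, $n\ge2$, be independent copies of $(X,Y)$. The output space $\Y$ is finite and has at least two elements. We consider costs of the form
\begin{equation}\label{eq:cost}
\Delta(y,y')=\tfrac12\|\psi(y)-\psi(y')\|^2=\langle\psi(y),\psi(y)-\psi(y')\rangle,
\end{equation}
where $\psi$ is injective and $\|\psi(y)\|$ does not depend on $y$. A template is a map $\Phi_j(x,y)$ into a finite-dimensional Euclidean space. We say that it \emph{memorizes} the sample if
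\[
\Phi_j(X_i,y)=U_i\psi(y)\qquad\text{for all } i \text{ and } y,
\]
where $U_1,\dots,U_n$ are linear isometries with mutually orthogonal ranges.

In the main example, an output is a list $(y_1,\dots,y_l)$ of tags or of heads. A \emph{part} $(s,a)$ is the statement that $y_s=a$, and $\psi(y)$ is the indicator vector of the parts of $y$. Then $\Delta$ counts wrong tags or wrong heads, as in \cite{MaoTsang}. Each part has a \emph{context} $\kappa_{s,a}(x)$, an infinite string over an alphabet of size $b\ge2$. For tagging, the context lists the tag and then the text at increasing distance from position $s$. For parsing, it lists the direction and length of the arc and then the text around its two ends. The \emph{context template of length $j$} is
\begin{equation}\label{eq:ngram}
\Phi_j(x,y)=\sum_{s=1}^l e_{\kappa_{s,y_s}(x)_{1:j}},
\end{equation}
where $e_u$ is the unit vector indexed by the string $u$. It memorizes as soon as all parts of all training inputs have distinct prefixes of length $j$.

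\subsection{Model Formulation}

Given $m$ templates, write $F_w(x,y)=\sum_j\langle w_j,\Phi_j(x,y)\rangle$ and $\|w\|_{2,1}=\sum_j\|w_j\|$. With $C=\gamma n$, MTL \cite{MaoTsang} minimizes
\begin{equation}\label{eq:mtl}
J_\gamma(w)=\frac12\|w\|_{2,1}^2+\gamma\sum_{i=1}^n\max_{y\in\Y}\big[\Delta(Y_i,y)+F_w(X_i,y)-F_w(X_i,Y_i)\big].
\end{equation}
The value $\gamma=\infty$ denotes the hard margin. The prediction is $\arg\max_yF_w(x,y)$. The learned weight of template $j$ is $\mu_j(w)=\|w_j\|/\|w\|_{2,1}$, with $\mu_j(0)=0$.

Scores matter only up to an additive function of $x$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\Y}$ onto the vectors with zero sum, and define
\[
f_w(x)=\Pi\big(F_w(x,y)\big)_{y\in\Y},\qquad f^*(x)=-\Pi\big(\E[\Delta(Y,y)\mid X=x]\big)_{y\in\Y}.
\]
We measure the error on a fresh input by
\[
\cE(w)=\E_X\min\{1,\|f_w(X)-f^*(X)\|^2\}.
\]
The conditional excess cost of the prediction is at most $\sqrt2\|f_w(x)-f^*(x)\|$, and also at most $\max\Delta$. Hence its risk exceeds the Bayes risk by at most $\max\{\sqrt2,\max\Delta\}\sqrt{\cE(w)}$.

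\subsection{The Implicit Loss}

The following calculation explains the threshold. Let $\mathcal P$ be the convex hull of $\psi(\Y)$. By (\ref{eq:cost}), the hinge loss of the score $\langle z,\psi(\cdot)\rangle$ is $h(z,y)=\max_{q\in\mathcal P}\langle z-\psi(y),q-\psi(y)\rangle$. A memorizing template adds a private correction $\xi$ to the score of each example. Exchanging the minimum and the maximum gives
\begin{align}
\ell_\gamma(z,y)&:=\min_\xi\ \tfrac12\|\xi\|^2+\gamma h(z+\xi,y)\nonumber\\
&=\max_{q\in\mathcal P}\ \gamma\langle z-\psi(y),q-\psi(y)\rangle-\tfrac{\gamma^2}{2}\|q-\psi(y)\|^2.\label{eq:implicit}
\end{align}
This loss is convex and nonnegative. Its gradient is $\gamma(q_y(z)-\psi(y))$, where
\[
q_y(z)=\operatorname{Proj}_{\mathcal P}\Big(\psi(y)+\frac{z-\psi(y)}{\gamma}\Big).
\]
Thus $z$ minimizes $\cL_\pi(z)=\sum_y\pi_y\ell_\gamma(z,y)$, for a distribution $\pi$ on $\Y$, exactly when
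\begin{equation}\label{eq:balance}
\sum_y\pi_yq_y(z)=\sum_y\pi_y\psi(y).
\end{equation}
For $\gamma\ge1$ and $z\in\mathcal P$ the projection is inactive, so the vector of marginals $z=\sum_y\pi_y\psi(y)$ solves (\ref{eq:balance}). At $\gamma=1$, (\ref{eq:implicit}) is the SparseMAP or projection loss \cite{Niculae,Blondel}; see \cite{BMN} for the relation between such losses and smoothed hinges. For $\gamma<1$, the point being projected can leave $\mathcal P$.

This calculation does not prove consistency. Templates of intermediate length fit noise almost as cheaply as a memorizing template, and they also fire on test inputs. The main work is to show that MTL does not use them in this way.

\subsection{Consistency Analysis}

Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $v=\E\Delta(Y,Y')$. We make three assumptions.
\begin{itemize}
\item[(A1)] $\PP(Y=y\mid X)\ge\pi_0>0$ for all $y\in\Y$.
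\item[(A2)] $\|\Phi_j(x,y)\|\le B$ for all $j,x,y$.
\item[(A3)] A set $\cS$ of templates has $d$ features in total, and every $j\notin\cS$ satisfies $\frac12\E\|\Phi_j(X,Y)-\Phi_j(X,Y')\|^2\le v+\delta$, where $\delta\ge0$.
\end{itemize}
The templates in $\cS$ are otherwise arbitrary, and may include transitions or higher-order features. A context template satisfies the inequality in (A3) with $\delta$ proportional to the probability that two parts of one input share a feature. Put
\[
t=(m+1)\log n,\qquad \omega=\delta+\sqrt{t(t+d)/n}.
\]
Constants $c,c_1,c_2,\dots$ depend only on $\Y$, $\Delta$, $\pi_0$ and $B$.

The key statement is that the objective cannot fall much below $nv/2$, and that any $w$ which comes close to this value has nearly the right scores. The proof is given in Appendix~\ref{app:uniform}.

\begin{proposition}\label{prop:uniform}
Assume (A1)--(A3) and $\omega\le1$. With probability at least $1-c/n$, every $w$ with $\|w\|_{2,1}\le B\sqrt n$ satisfies
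\[
\cE(w)+\sum_{j\in\cS}\mu_j(w)\le c_1\Big(\frac{J_1(w)}n-\frac v2+c_2\omega\Big).
\]
\end{proposition}

A memorizing template allows MTL to approach this value.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\mathcal M$ be the event that some template memorizes the sample. For every $\gamma\in[1,\infty]$, any minimizer $\widehat w$ of $J_\gamma$ satisfies
\[
\E\Big[\mathbf 1_{\mathcal M}\Big(\cE(\widehat w)+\sum_{j\in\cS}\mu_j(\widehat w)\Big)\Big]\le c\inf_u\Big(\|f_u-f^*\|_{L^2}+\frac{\|u\|_{2,1}}{\sqrt n}+\omega\Big).
\]
\end{theorem}

\begin{proof}
Fix $u$. We may assume that the expression in the infimum is at most $1$. Work on $\mathcal M$. Giving the memorizing template the weight vector $\sum_iU_i\psi(Y_i)$ yields zero hinge loss, so $\|\widehat w\|_{2,1}\le B\sqrt n$.

Let $\bar\psi(x)=\E[\psi(Y)\mid X=x]$, so that $f^*(x)=\Pi\langle\bar\psi(x),\psi(\cdot)\rangle$. Put $\beta_i=\|f_u(X_i)-f^*(X_i)\|$ and $c_0=\sqrt2/\min_{y\ne y'}\Delta(y,y')$. Obtain $w^\circ$ from $u$ by adding
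\[
\sum_iU_i\big[(1+c_0\beta_i)\psi(Y_i)-\bar\psi(X_i)\big]
\]
to the memorizing block. The margin of $Y_i$ over $y\ne Y_i$ is then at least $(1+c_0\beta_i)\Delta(Y_i,y)-\sqrt2\beta_i\ge\Delta(Y_i,y)$. So $w^\circ$ has zero hinge loss, and
\[
J_1(\widehat w)\le J_\gamma(\widehat w)\le\tfrac12\|w^\circ\|_{2,1}^2\le\tfrac n2\big(\sqrt{\widehat v}+\zeta\big)^2,
\]
where $\widehat v=\frac1n\sum_i\|\psi(Y_i)-\bar\psi(X_i)\|^2$ and $\zeta=\|u\|_{2,1}/\sqrt n+c_0B(\frac1n\sum_i\beta_i^2)^{1/2}$. Therefore
\[
J_1(\widehat w)/n-v/2\le\tfrac12|\widehat v-v|+\zeta\sqrt{\widehat v}+\tfrac12\zeta^2.
\]
The variable $\widehat v$ is an average of bounded independent variables with mean $v$. Apply Proposition~\ref{prop:uniform} and take expectations.
\end{proof}

We now specialize to the context templates (\ref{eq:ngram}), under two conditions.
\begin{itemize}
\item[(B1)] There is $\lambda\in(0,1)$ such that two different parts of one input, or any two parts of independent inputs, have the same context prefix of length $j$ with probability $O(\lambda^j)$.
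\item[(B2)] $\PP(Y_s=a\mid X)=\eta(\kappa_{s,a}(X))$ for some measurable function $\eta$.
\end{itemize}
For the contexts described in Section~\ref{sec:templates}, (B1) holds if every symbol has conditional probability bounded away from $1$ given the preceding text. Condition (B2) is automatic if the context determines the input and the part. Neither condition requires smoothness or independence among the outputs. Put $m_0=\lceil3\log n/\log(1/\lambda)\rceil$. The next theorem is proved in Appendix~\ref{app:ngram}.

\begin{theorem}\label{thm:ngram}
Assume (A1), (B1) and (B2). Run MTL with any $C_n\in[n,\infty]$, with the context templates of lengths $1,\dots,m_n$ for any $m_n\in[m_0,\infty]$, and with any fixed finite list of additional bounded templates. As $n\to\infty$, the following hold in probability.
\begin{itemize}
\item[(a)] $\cE(\widehat w)\to0$, and the risk of the prediction tends to the Bayes risk.
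\item[(b)] The total learned weight of the additional templates and of all context templates of length at most $\frac12\log_bn$ tends to $0$.
\end{itemize}
\end{theorem}

Here $f^*(x)$ is the centered version of $y\mapsto\sum_s\PP(Y_s=y_s\mid X=x)$. So the max-margin scores become sums of posterior marginals, and the Viterbi or spanning tree decoder performs minimum risk decoding. For $C_n=m_n=\infty$, the learning rule has no parameter at all.

\section{The Case of $p$-Block-Norm Regularization}\label{sec:p}

Mao and Tsang also consider the norm $\|w\|_{2,p}=(\sum_j\|w_j\|^p)^{1/p}$. For $p=1$, splitting a correction among many memorizing templates saves nothing, which is why $m_n$ is unrestricted from above in Theorem~\ref{thm:ngram}. For $p>1$, splitting makes memorization arbitrarily cheap.

\begin{proposition}\label{prop:p}
Let $1<p<\infty$ and $q=p/(p-1)$. There is a problem with one token and two tags, satisfying (A1), (B1) and (B2), with the following property. If $m_0+n^q\le m_n<\infty$, the hard-margin solution of least $p$-block norm has excess risk bounded away from $0$ with probability tending to $1$.
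\end{proposition}

The proof is given in Appendix~\ref{app:p}.

\section{Two Showcases}\label{sec:show}

\subsection{Sequence Labeling}

The sequence model of \cite{MaoTsang} adds one transition template to the observation templates. It contributes $\sum_{s<l}T_{y_sy_{s+1}}$ to the score, and it is the only part of the model that couples the tags.

\begin{corollary}
In Theorem~\ref{thm:ngram}, let $\Y$ consist of all tag sequences of length $l\ge2$, and let the transition template be the only additional template. Then, for all tags $a,a',e,e'$,
\[
\widehat T_{ae}-\widehat T_{ae'}-\widehat T_{a'e}+\widehat T_{a'e'}\to0\quad\text{in probability.}
\]
\end{corollary}

\begin{proof}
For every $x$, this expression is a mixed second difference of $f_{\widehat w}(x)$ in the first two tags. The same difference of $f^*(x)$ is zero. Its absolute value is therefore at most $2\|f_{\widehat w}(x)-f^*(x)\|$ for every $x$, and Theorem~\ref{thm:ngram}(a) applies.
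\end{proof}

Thus the limiting model labels the tokens separately, however strongly the true tags are correlated.

Theorem~\ref{thm:ngram}(b) also limits the interpretation of the template weights. Even if one short template determines all the marginals, its weight tends to zero, and the weight moves to long templates that carry no further information. Pruning by a fixed threshold on $\mu_j$ eventually discards the informative template.

\subsection{Dependency Parsing}

Let $\Y$ be the set of non-projective dependency trees, that is, spanning arborescences with an artificial root that may have several children \cite{McDonald}. The next theorem shows that the condition $\gamma\ge1$ in Theorem~\ref{thm:main} cannot be weakened.

\begin{theorem}\label{thm:threshold}
For every $\gamma\in(0,1)$ there is a parsing problem with at most three words, satisfying (A1), (B1) and (B2), on which MTL with the two context templates of lengths $1$ and $m_0$ behaves as follows. With any $C\ge n$ it is Bayes consistent. With $C=\gamma n$, its excess risk is bounded away from $0$ with probability tending to $1$.
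\end{theorem}

The proof is given in Appendix~\ref{app:threshold}. It uses a single feature of trees: two words cannot be heads of each other. For $\gamma<1$, the projection in (\ref{eq:balance}) can meet this constraint and shift the scores across a decision boundary.

\section{Conclusion}\label{sec:conclusion}

We have identified what MTL learns when a template memorizes and $C\ge n$. It estimates the conditional risks, and is therefore Bayes consistent although its loss is not. Both the threshold $C=n$ and the choice $p=1$ are needed for the guarantees as stated. The results have three limitations. They assume that all outputs have conditional probability bounded away from zero. The constants depend on $|\Y|$ and $\pi_0$, so they are poor for long sentences. Finally, the short template lists used in practice memorize only part of a corpus, and we have not analyzed that case.

\appendix

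\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

We write $\lesssim$ and $O(\cdot)$ for bounds up to constants depending only on $\Y,\Delta,\pi_0,B$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Notation and Tools}

Identify the range of $\Pi$ with $\mathbb R^k$, $k=|\Y|-1$, by an orthonormal basis. Let $\pi(x)$ be the conditional law of $Y$, regard $\Delta$ as a matrix, and put
\[
\epsilon_i=e_{Y_i}-\pi(X_i),\qquad D=-\Pi\Delta\Pi,\qquad A_j(x)w_j=\Pi\big(\langle w_j,\Phi_j(x,y)\rangle\big)_y.
\]
By (\ref{eq:cost}), $D\succeq0$ and $\E\,\epsilon_i^TD\epsilon_i=v$. By (A3), $\E\|A_j(X_i)^T\epsilon_i\|^2\le v+\delta$ for $j\notin\cS$.

Multiplying $\Phi_j$, $\psi$ and $w$ by a small constant multiplies $\Delta$, $J_1$, $v$, $\delta$ and the scores by its square. We may therefore assume that $D\preceq I$ and $\|A_j(x)\|\le1$.

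We first study one fixed combination of templates. Let $A(x)=[A'(x),A''(x)]$ be a matrix with $k$ rows such that $\|A(x)\|\le1$, $A''$ has at most $d$ columns, and $\E\|A'(X_i)^T\epsilon_i\|^2\le v+\delta$. Stack the matrices $A_i=A(X_i)$ into $\A=[\A',\A'']$, and write
\[
K=\A\A^T=K'+K'',\qquad S=\A^T\A,\qquad\Sigma=\E A(X)^TA(X).
\]
Stack the $\epsilon_i$ and the $f^*(X_i)$ into vectors $\epsilon$ and $f$, and let $D$ act blockwise. The covariance $\Gamma$ of $\epsilon$ given the inputs is block diagonal, and $\pi_0I\preceq\Gamma\preceq I$. Until the last subsection, $\cE(w)$ refers to the score $A(x)w$.

We call an event \emph{likely} if it fails with probability $O(e^{-t})$. Since $\omega\le1$,
\[
n\omega\ge\max\{n\delta,\ t\sqrt n,\ \sqrt{tdn},\ t(t+d)\}.
\]
Besides the inequalities of Hoeffding and McDiarmid, we use the following facts. The first two are applied conditionally on the inputs.
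\begin{itemize}
\item[(F1)] \cite{Talagrand} If $\epsilon$ has independent blocks with supports of diameter at most $2$, and $\phi$ is $1$-Lipschitz with convex sublevel sets, then $\PP(|\phi(\epsilon)-\operatorname{med}\phi|\ge s)\le4e^{-s^2/16}$.
\item[(F2)] \cite{Adamczak} For such a vector with mean zero and any fixed matrix $M$, it is likely that $|\epsilon^TM\epsilon-\tr\Gamma M|\lesssim\|M\|_F\sqrt t+\|M\|t$. We apply this only when $\|M\|\lesssim t$ and $\|M\|_F^2\lesssim nt$, so the deviation is $O(n\omega)$.
\item[(F3)] \cite[Theorem 7.7.1]{Tropp} Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le a$ and $\sum_i\E Z_i^2\preceq V$. For $s\ge\|V\|^{1/2}+a/3$,
\[
\PP\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge s\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+as/3}\Big).
\]
\item[(F4)] \cite{MeirZhang} For independent uniform signs $\sigma_i$, $1$-Lipschitz functions $\phi_i$, and real functions $g_0,\dots,g_n$,
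\[
\E\sup_u\Big[g_0(u)+\sum_i\sigma_i\phi_i(g_i(u))\Big]\le\E\sup_u\Big[g_0(u)+\sum_i\sigma_ig_i(u)\Big].
\]
\end{itemize}

A memorizing template has Gram matrix $D$. We measure the distance of $K$ from it by
\[
\Psi=\|(I+K)^{-1/2}(K-D)\|_F^2=\sum_{(\lambda,x)}\frac{\|(\lambda I-D)x\|^2}{1+\lambda},
\]
where the sum runs over an orthonormal eigenbasis of $K$. For $\lambda\ge1$ we have $\lambda-1\le\|(\lambda I-D)x\|\le\lambda$. Let $Q$ be the spectral projection of $K$ onto the eigenvalues above $2$. A term by term comparison gives
\begin{equation}\label{eq:psi}
\tr KQ\le6\Psi,\qquad\|K(I-Q)-D\|_F^2\le3\Psi.
\end{equation}

\subsection{From Training Inputs to Test Inputs}

\begin{lemma}\label{lem:design}
It is likely that $n\Sigma\preceq2S+20tI$ and
\[
\E\Psi+n\tr\big(\Sigma S(I+S)^{-1}\big)\lesssim\Psi+\sqrt{nt}.
\]
\end{lemma}

\begin{proof}
Put $\rho=20t$, $R=(n\Sigma+\rho I)^{-1/2}$ and $Z_i=R(\Sigma-A_i^TA_i)R$. Then $\|Z_i\|\le1/\rho$ and $\sum_i\E Z_i^2\preceq nR\Sigma R/\rho$. Obtain $V$ by raising the largest eigenvalue of the last matrix to $1/\rho$, so that $\tr V/\|V\|\le1+nk$. By (F3) with $s=1/2$, the first claim fails with probability at most $4(1+nk)e^{-2t}=O(e^{-t})$.

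Next, we have
\[
\Psi=\tr(I+K)-2\tr(I+D)+\tr\big((I+D)^2(I+K)^{-1}\big).
\]
Replacing one input changes $(I+K)^{-1}$ by a matrix of rank at most $2k$ and norm at most $1$. So $\Psi$ has bounded differences, and it is likely that $\E\Psi\le\Psi+O(\sqrt{nt})$.

For the remaining term, extend the inputs to $2n$ independent ones. Put $S_i=\sum_{s\le i}A_s^TA_s$ and
\[
\tau_i=\tr\big(\Sigma S_i(I+S_i)^{-1}\big),\qquad\Lambda_i=\sum_{s\le i}\log\det(I+A_sA_s^T)-\log\det(I+S_i).
\]
The sequence $\tau_i$ is nondecreasing, and
\[
\Lambda_{i+1}-\Lambda_i=\log\det(I+A_{i+1}A_{i+1}^T)-\log\det\big(I+A_{i+1}(I+S_i)^{-1}A_{i+1}^T\big).
\]
By concavity of $\log\det$, this increment lies between $\frac12$ and $1$ times the number $\tr(A_{i+1}S_i(I+S_i)^{-1}A_{i+1}^T)\in[0,k]$. Its conditional mean thus lies in $[\tau_i/2,\tau_i]$. Since $\Lambda_i$ is symmetric in the inputs, it also has bounded differences.

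Let $R=(2I+i\Sigma)^{-1}$. Expanding the positive semidefinite matrix
\[
\big(I-R(I+S_i)\big)S_i(I+S_i)^{-1}\big(I-(I+S_i)R\big)
\]
gives $S_i(I+S_i)^{-1}\succeq RS_i+S_iR-R(S_i+S_i^2)R$. As $\E S_i^2\preceq i\Sigma+i^2\Sigma^2$, we get $\E S_i(I+S_i)^{-1}\succeq i\Sigma(2I+i\Sigma)^{-1}$. Operator concavity gives the upper bound $i\Sigma(I+i\Sigma)^{-1}$. Hence
\[
\phi(i/2)\le\E\tau_i\le\phi(i),\qquad\text{where }\phi(s)=\tr\big(s\Sigma^2(I+s\Sigma)^{-1}\big).
\]
The function $\phi$ is increasing and concave, with $\phi(0)=0$. It follows that $\E\Lambda_{2n}\le2n\phi(2n)$ and $\E\Lambda_n\ge(n-1)\phi(2n)/16$. By two applications of McDiarmid's inequality, it is likely that
\[
n\tau_n\le2\E[\Lambda_{2n}\mid X_1,\dots,X_n]\lesssim\E\Lambda_n+\sqrt{nt}\lesssim\Lambda_n+\sqrt{nt}.
\]
Finally, let $Z=(I+D)^{-1/2}(I+K)(I+D)^{-1/2}$, with diagonal blocks $Z_{ii}$. Then
\begin{align*}
\Lambda_n&=\sum_i\log\det Z_{ii}-\log\det Z\le\tr(Z+Z^{-1}-2I)\\
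&=\tr\big((I+D)^{-1}(K-D)(I+K)^{-1}(K-D)\big)\le\Psi.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:transfer}
It is likely that, for all $u$,
\[
n\cE(u)\lesssim\sum_i\min\{1,\|A_iu-f^*(X_i)\|^2\}+\|u\|^2+\E\Psi+\sqrt{nt}.
\]
\end{lemma}

\begin{proof}
Up to a factor $k$, it suffices to treat one coordinate $a$. Put $\phi_i(u)=\min\{1,(A_iu-f^*(X_i))_a^2\}$ and
\[
Z=\sup_u\Big[n\E\phi_1(u)-3\sum_i\phi_i(u)-26\|u\|^2\Big].
\]
This variable has bounded differences, so it suffices to show that $\E Z\lesssim\E\Psi$. Introduce an independent sample and write $\phi_i'-3\phi_i=2(\phi_i'-\phi_i)-(\phi_i'+\phi_i)$. Symmetrization gives
\[
\E Z\le2\E\sup_u\Big[\sum_i(2\sigma_i-1)\phi_i(u)-13\|u\|^2\Big].
\]
Let $\widetilde Q$ be the spectral projection of $S$ onto the eigenvalues above $2$, and put $\beta_i=\|A_i(I-\widetilde Q)u\|$. Then $\sum_i\beta_i^2\le2\|u\|^2$ and
\[
|\phi_i(u)-\phi_i(\widetilde Qu)|\le\beta_i\big(2\sqrt{\phi_i(u)}+\beta_i\big)\le\tfrac12\phi_i(u)+3\beta_i^2.
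\]
The last bracket is therefore at most $2\sum_i\sigma_i\phi_i(\widetilde Qu)-\|u\|^2$. By (F4), the conditional mean of its supremum is at most
\[
\E_\sigma\sup_u\Big[4\sum_i\sigma_i(A_i\widetilde Qu)_a-\|u\|^2\Big]\le4\tr S\widetilde Q=4\tr KQ\le24\Psi.\qedhere
\]
\end{proof}

\subsection{A Fixed Combination of Templates}

Let $h_i(w)$ be the hinge loss of the score $A_iw$ on example $i$, and put
\[
G(w)=\tfrac12\|w\|^2+\sum_ih_i(w)-\tfrac12nv+c_3n\omega.
\]

\begin{lemma}\label{lem:single}
If $c_3$ is large enough, it is likely that every $w=(w',w'')$ satisfies
\[
n\omega+\|w''\|^2\lesssim G(w),\qquad n\lesssim G(w)+\|w\|^2,\qquad n\cE(w)\lesssim G(w)+\tr K''.
\]
\end{lemma}

\begin{proof}
We work on the intersection of a bounded number of likely events, none of which depends on $w$.

\emph{Step 1: a lower bound on the objective.}
Put $r=\A w-f-D\epsilon$. Since $f^*(X_i)+D\epsilon_i=-\Pi\Delta e_{Y_i}$, we have $h_i=\max_yr_i(y)-r_i(Y_i)$, where $r_i$ is viewed in $\mathbb R^{\Y}$. By (A1),
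\[
\max_yr_i(y)-\langle\pi(X_i),r_i\rangle\ge\pi_0\big(\max_yr_i(y)-\min_yr_i(y)\big).
\]
Hence $h_i\ge2c_4\|r_i\|_1-\langle r_i,\epsilon_i\rangle$ for some $c_4>0$.

Let $P$ be the spectral projection of $K$ onto the eigenvalues above $L=c_5t$, with $c_5\ge4/\pi_0$. As $P\preceq K/L$, every row of $P$ has squared norm at most $1/L$. For $c_5$ large, Hoeffding's inequality and $t\ge\log n$ make it likely that $\|P\epsilon\|_\infty\le c_4$. Put $\alpha=(I-P)\epsilon$ and $\bar w=w-\A^T\alpha$. Completing the square gives
\begin{equation}\label{eq:dual}
\tfrac12\|w\|^2+\sum_ih_i\ge\tfrac12\|\bar w\|^2+c_4\|r\|_1+\langle\alpha,f+D\epsilon\rangle-\tfrac12\alpha^TK\alpha.
\end{equation}
By Hoeffding's inequality and (F2),
\begin{equation}\label{eq:linear}
\langle\alpha,f+D\epsilon\rangle\ge nv-\rank P-O(n\omega).
\end{equation}

To bound the last term of (\ref{eq:dual}), write $K(I-P)=K'-PK'P+(K''-PK''P)$. The matrix $(I-P)K''(I-P)$ has rank at most $d$ and norm at most $L$. So the trace norm of $K''-PK''P$ is at most $2\|(I-P)\A''\|_F\|\A''\|_F\lesssim\sqrt{dLn}$. Also $\tr\Gamma K'\le n(v+\delta)+O(\sqrt{nt})$ by Hoeffding's inequality. Thus (F2) gives
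\[
\alpha^TK\alpha\le nv-\pi_0\tr PK'+O(n\omega).
\]
The range of $P$ contains a subspace of dimension at least $\rank P-d$ on which $K''$ vanishes. On this subspace $x^TK'x\ge L\|x\|^2$, so $\rank P\le d+\frac{\pi_0}{4}\tr PK'$. For $c_3$ large, we conclude that
\begin{equation}\label{eq:G}
\|\bar w\|^2+\|r\|_1+\tr PK'+\rank P+n\omega\lesssim G(w).
\end{equation}

By (F2), $\|\A''^T\alpha\|^2\lesssim dL+n\omega\lesssim n\omega$, which proves the first claim. Insert $\alpha^TK\alpha\le2\|w\|^2+2\|\bar w\|^2$ and (\ref{eq:linear}) into (\ref{eq:dual}). Together with (\ref{eq:G}) and $v\gtrsim1$, this proves the second claim.

From now on, put $G_1=G(w)+\tr K''$. By (\ref{eq:G}), $\tr PK\lesssim G_1$.

\emph{Step 2: $\Psi\lesssim G_1$.}
Expectations in this step are conditional on the inputs. Put $H=K(I-P)-D$ and $\Psi_0=\|(I+K)^{-1/2}H\|_F^2$. Then
\[
r=\A\bar w+H\epsilon-f,\qquad\Psi\le\Psi_0+\tr PK,\qquad|H_{ab}|\le2.
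\]
Define the even convex function
\[
W(z)=\min\{\|z_1\|^2+\|z_2\|^2+\|z_3\|_1:\ \A z_1+z_2+z_3=z\}.
\]
By (\ref{eq:G}), $W(H\epsilon-f)\lesssim G(w)$. The map $\epsilon\mapsto W(H\epsilon-f)^{1/2}$ has convex sublevel sets. It is $\sqrt{L+1}$-Lipschitz, because $Hx=\A(\A^T(I-P)x)-Dx$. So (F1) makes it likely that
\[
\E W(H\epsilon-f)\lesssim W(H\epsilon-f)+t^2\lesssim G(w).
\]

We next replace $\epsilon$ by signs. Let $\theta=\pi_0/\sqrt{2k}$. Given $\epsilon$, draw the blocks $\sigma_i\in\{\pm1\}^k$ independently, with probabilities $2^{-k}(1+\theta\langle\sigma_i,\Gamma_{ii}^{-1}\epsilon_i\rangle)\ge0$. Then $\sigma$ is uniform and $\E[\epsilon\mid\sigma]=\theta\sigma$. By Jensen's inequality and symmetry,
\[
\E W(H\epsilon-f)\ge\E W(\theta H\sigma-f)\ge\E W(\theta H\sigma).
\]

We bound the last term from below with a bounded test vector. Let $T=\frac18(I+K)^{-1}H$, so that $\|T\|\le\frac14$ and $\|T\|_F^2\le\Psi_0/64$. Define
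\[
g_a=\frac{\sin((T\sigma)_a)}{\prod_b\cos T_{ab}}.
\]
The denominators are at least $\frac12$. Hence $\|g\|_\infty\le2$ and $\E\|g\|^2\le\Psi_0$. Also $\E g=0$ and $\E[\sigma_bg_a]=\tan T_{ab}$. Using $|\tan x-x|\le|x|^3$ for $|x|\le1$, we get
\[
\E\langle g,H\sigma\rangle=\sum_{a,b}H_{ab}\tan T_{ab}\ge\frac{\Psi_0}8-2\sum_{a,b}|T_{ab}|^3\ge\frac{\Psi_0}{10}.
\]

Let $\partial_b$ denote half the difference between the values at $\sigma_b=1$ and $\sigma_b=-1$. Then $\partial_b\sin((T\sigma)_a)$ differs from $T_{ab}\cos((T\sigma)_a)$ by at most $T_{ab}^2$. The matrix $(T_{ab}^2)$ has norm at most $\|T\|^2$, since its row and column sums do. For a unit vector $x$, the vector $(\partial_b\langle x,g\rangle)_b$ therefore has norm at most $2\|T\|+2\|T\|^2<1$. The Poincar\'e inequality $\operatorname{Var}\phi\le\sum_b\E(\partial_b\phi)^2$ gives $\E gg^T\preceq I$. As $K+I\preceq3I+KQ$, (\ref{eq:psi}) yields
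\[
\E\,g^T(K+I)g\le3\Psi_0+\tr KQ\le9\Psi_0+6\tr PK.
\]

For $0\le s\le\frac12$, the definition of $W$ gives $W(z)\ge s\langle g,z\rangle-\frac{s^2}4g^T(K+I)g$. Therefore
\[
\E W(\theta H\sigma)\ge\frac{s\theta}{10}\Psi_0-\frac{s^2}4(9\Psi_0+6\tr PK).
\]
Taking $s=\theta/45$ shows that $\Psi_0\lesssim G_1$, and hence $\Psi\lesssim G_1$.

\emph{Step 3: the test error.}
Write $w=u+z$, where
\[
z=\A^T(I-Q)\epsilon,\qquad u=\bar w+\A^T(Q-P)\epsilon.
\]
By (F2) and (\ref{eq:psi}), $\|u\|^2\lesssim\|\bar w\|^2+\tr KQ+n\omega\lesssim G_1$. Moreover,
\[
\A u-f=r-\big(K(I-Q)-D\big)\epsilon.
\]
The first term has $\ell_1$ norm $O(G_1)$. The second has squared norm $O(\Psi+n\omega)$, again by (F2) and (\ref{eq:psi}). Thus $\sum_i\min\{1,\|A_iu-f^*(X_i)\|^2\}\lesssim G_1$. Lemmas~\ref{lem:design} and~\ref{lem:transfer} give $n\cE(u)\lesssim G_1$.

Finally, $nz^T\Sigma z=\epsilon^TM\epsilon$ with $M=n(I-Q)\A\Sigma\A^T(I-Q)$. We have
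\[
\tr M\le3n\tr\big(\Sigma S(I+S)^{-1}\big)\le3nk.
\]
Lemma~\ref{lem:design} gives $\tr M\lesssim G_1$ and $\|M\|\le8+40t$. In particular $\|M\|_F^2\lesssim nt$, so (F2) gives $nz^T\Sigma z\lesssim G_1$. The third claim follows from $\cE(w)\le2\cE(u)+2z^T\Sigma z$.
\end{proof}

\subsection{Learned Combinations}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Given $w$, put $\rho=\|w\|_{2,1}$, $\mu_j=\mu_j(w)$, $\mu_{\cS}=\sum_{j\in\cS}\mu_j$ and
\[
\nu_j=\max\{1,\lceil n\mu_j\rceil\}/(n+m).
\]
Then $\sum_j\nu_j\le1$ and $n\mu_j/(n+m)\le\nu_j\le\mu_j+1/n$. There are at most $n^m$ such vectors $\nu$. With probability $1-O(1/n)$, Lemma~\ref{lem:single} holds for all the matrices $A=[\sqrt{\nu_j}A_j]_j$, where $A''$ consists of the blocks in $\cS$.

Apply it to $\widetilde w_j=w_j/\sqrt{\nu_j}$, which has the same scores as $w$. We have $\|\widetilde w\|^2\le(1+m/n)\rho^2$ and $m\rho^2/n\lesssim m\lesssim n\omega$. Hence, for $c_2$ large,
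\[
G(\widetilde w)\le\bar G:=J_1(w)-nv/2+c_2n\omega.
\]
Since $\mu_j^2/\nu_j\ge2\mu_j-\nu_j\ge\mu_j-1/n$, the first claim of the lemma gives $\mu_{\cS}\rho^2\lesssim\bar G$. The second gives $n\lesssim\bar G+\rho^2$. Multiplying it by $\mu_{\cS}\le1$, we get $n\mu_{\cS}\lesssim\bar G$. Then $\tr K''\le k(n\mu_{\cS}+m)\lesssim\bar G$, and the third claim gives $n\cE(w)\lesssim\bar G$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ngram}}\label{app:ngram}

\begin{proof}
By (B1), all training parts have distinct prefixes of length $m_0$ with probability $1-O(1/n)$. Work on this event.

Given $w$, merge the context templates of lengths $j\ge m_0$ as follows. Assign to the $m_0$-prefix of each training part the sum of the weights of its prefixes of lengths $j\ge m_0$, and set all other weights of these templates to zero. This preserves the training scores and, by the triangle inequality, does not increase $\|w\|_{2,1}$. So minimizers exist, and merging a minimizer gives a minimizer for $m_n=m_0$ with the same norm.

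A minimizer puts no weight on features unseen in training. Its test scores therefore change under merging only if a test part shares an $m_0$-prefix with a training part, which has probability $O(n^{-2})$. It thus suffices to treat $m_n=m_0$.

Let $j_n=\lfloor\frac12\log_bn\rfloor$. Two independent copies of a context agree on $j$ symbols with probability at least $b^{-j}$. Hence $\lambda\ge1/b$ and $j_n<m_0$. Let $\cS$ consist of the additional templates and the lengths at most $j_n$, so that $d=O(\sqrt n)$.

All templates are uniformly bounded. If the parts of $x$ have distinct $j$-prefixes, then $\frac12\|\Phi_j(x,y)-\Phi_j(x,y')\|^2=\Delta(y,y')$. So (A3) holds with $\delta=O(\lambda^{j_n})$. As $t=O(\log^2n)$, we have $\omega\to0$.

By (B2), $f^*(x)$ is the centered version of $y\mapsto\sum_s\eta(\kappa_{s,y_s}(x))$. Functions of finite prefixes are dense in $L^2$ of the average law of the contexts. So for every $\varepsilon>0$ there is a fixed $u$, supported on one context template, with $\|f_u-f^*\|_{L^2}\le\varepsilon$. The bound in Theorem~\ref{thm:main} therefore tends to $0$, which proves (a) and (b).
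\end{proof}

\section{Proof of Proposition~\ref{prop:p}}\label{app:p}

\begin{proof}
Let $X$ be a sequence of fair bits, and let the context of a tag be the tag followed by $X$. Thus $\lambda=1/2$. Write the tags as $\pm1$. Let $\PP(Y=1\mid X)$ be $1/4$ if $X$ begins with $s$ zeros and $3/4$ otherwise, where $s\ge2$ is chosen below.

Only the difference between the weights of the two tags enters the constraints. The problem therefore reduces to minimizing $\|w\|_{2,p}$ subject to $Y_i\sum_j\langle w_j,e_{ij}\rangle\ge1$, where $e_{ij}$ is the indicator of the first $j-1$ bits of $X_i$. All statements below hold with probability tending to $1$.

The $M\ge n^q$ templates of lengths at least $m_0$ memorize. Spreading the labels equally over them shows that $\|\widehat w\|_{2,p}\le\sqrt nM^{-1/q}\le n^{-1/2}$. So the shorter templates contribute at most $m_0n^{-1/2}=o(1)$ to any score.

The optimality conditions give
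\[
\widehat w_j=\|g_j\|^{q-2}g_j,\qquad g_j=\sum_i\alpha_iY_ie_{ij},\qquad\alpha_i\ge0.
\]
The long templates contribute $M\|\alpha\|^{q-2}\alpha_i$ to the margin of example $i$. Hence all $\alpha_i$ are positive, all constraints are tight, and the $\alpha_i$ are equal up to factors $1+o(1)$, uniformly in $i$. Rescaling $\widehat w$ does not change the predictions, so we may take $\alpha_i=(1+o(1))/n$.

For $j\le s-1$, all entries of $g_j$ converge to positive limits. In particular, $g_1\to\E Y\ge1/4$. For $s\le j<m_0$, $\|g_j\|^2$ is at most $4$ times the largest empirical frequency of a prefix of $j-1$ bits. By the Dvoretzky--Kiefer--Wolfowitz inequality, this frequency is at most $2^{1-j}+n^{-1/3}$ for all $j$. Thus
\[
\sum_{s\le j<m_0}\|\widehat w_j\|=\sum_{s\le j<m_0}\|g_j\|^{q-1}\le c(q)2^{-s(q-1)/2}+o(1).
\]
Choose $s$ so that the first term on the right is less than $4^{1-q}$. Then every test input on which the long templates do not fire receives the tag $+1$. The excess risk tends to $2^{-s-1}$.
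\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Let $X$ be a sequence of independent uniform symbols, and let the context of an arc be the name of the arc followed by $X$. Let $Y$ be independent of $X$, with a law $\pi$ of full support. The template of length $1$ carries a vector $z$ of arc scores and represents $f^*$ exactly. Theorem~\ref{thm:main}, with $\cS=\emptyset$ and $\delta=0$, gives consistency for $C\ge n$.

\emph{Reduction.} Let $C=\gamma n$. When the long template memorizes, the objective is
\[
\frac12\Big(\|z\|+\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\Big)^2+\gamma\sum_ih(z+\xi_i,Y_i).
\]
Its minimum over $\xi$ is at least $\sum_i\ell_\gamma(z,Y_i)$. For fixed $z$, it is at most this sum plus $O(\sqrt n)$. The empirical frequencies of the trees converge to $\pi$, and $\ell_\gamma\ge0$. Hence $\cL_\pi(\widehat z)\to\inf\cL_\pi$ in probability. All but a vanishing fraction of test inputs are decoded with $\widehat z$ alone.

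It therefore suffices to find $\pi$ and $\varepsilon>0$ such that every $\varepsilon$-minimizer of $\cL_\pi$ ranks some tree strictly above all Bayes trees. Here we may drop the requirement of full support. Indeed, let $\pi'$ mix $\pi$ with a small amount of the uniform law. The Bayes trees of $\pi'$ are among those of $\pi$, and every $\varepsilon/2$-minimizer of $\cL_{\pi'}$ is an $\varepsilon$-minimizer of $\cL_\pi$.

We may also forbid some arcs. Let $\mathcal F$ be the resulting face of $\mathcal P$, and let $\pi$ be supported on it. Replacing $\mathcal P$ by $\mathcal F$ in (\ref{eq:implicit}) gives a function $\cL_\pi^{\mathcal F}\le\cL_\pi$. The two functions have the same infimum, as one sees by sending the forbidden scores to $-\infty$. Both $\cL_\pi^{\mathcal F}$ and the ranking of the trees in $\mathcal F$ depend only on the projection of $z$ onto the affine hull of $\mathcal F$. So it suffices that $\cL_\pi^{\mathcal F}$ have a unique minimizer in this affine hull, that all Bayes trees lie in $\mathcal F$, and that the minimizer rank another tree of $\mathcal F$ strictly above them.

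\emph{Case $1/2<\gamma<1$.} Take two words, and let $x_i$ indicate that word $i$ is attached to the other word. The three trees are $0,e_1,e_2\in\mathbb R^2$, and the metric is a multiple of the standard one. The decoder returns the vertex nearest to $z$. For small $s>0$, let
\[
z=(\tfrac12+s^2,\ \tfrac12-s),\qquad\beta=s-s^2.
\]
Its nearest vertex is $e_1$. The points $e_i+(z-e_i)/\gamma$ have positive coordinates with sum $1-\beta/\gamma$, so they are interior to the triangle. For the tree $0$,
\[
q_0(z)=\frac z\gamma-\frac{1-\beta-\gamma}{2\gamma}(1,1).
\]
Thus (\ref{eq:balance}) holds for the law $\pi$ with
\[
\pi(0)=\frac\beta{\beta+\gamma},\qquad\big(\pi(e_1),\pi(e_2)\big)=z-\frac{1-\beta-\gamma}2\,\pi(0)\,(1,1).
\]
Here $\pi(e_2)<\frac12$ and $\pi(e_1)=\frac12-\frac{1-\gamma}{2\gamma}s+O(s^2)<\frac12$. The unique Bayes tree is therefore $0$. The minimizer $z$ is unique because $\ell_\gamma(\cdot,e_1)$ is strictly convex near it.

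\emph{Case $0<\gamma\le1/2$.} Take three words, and attach word $3$ to the root. Let $x_1,x_2,x_3$ indicate that the head of word $1$ is the root, word $3$ or word $2$, respectively. Let the head of word $2$ be the root if $x_4=0$ and word $1$ if $x_4=1$. The face has five trees, and
\[
\mathcal F=\{x\ge0:\ x_1+x_2+x_3=1,\ x_3+x_4\le1\},
\]
with metric $dx_1^2+dx_2^2+dx_3^2+2dx_4^2$.

Put $z=(\frac13,\frac13,\frac13;\frac34\gamma)$ and $\theta=1/\gamma-1\ge1$. The point to be projected is $z/\gamma-\theta\psi(y)$. The table lists the projections, together with the multipliers of the active inequalities that certify them.
\[
\begin{array}{c|c|l}
y&q_y(z)&\text{active inequalities and multipliers}\\\hline
(e_1;0)&(0,\frac58,\frac38;\frac58)&x_1\ge0:\ \theta-\frac58,\qquad x_3+x_4\le1:\ \frac14\\[2pt]
(e_1;1)&(0,\frac12,\frac12;0)&x_1\ge0:\ \theta-\frac12,\qquad x_4\ge0:\ 2\theta-\frac32\\[2pt]
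(e_3;0)&(\frac12,\frac12,0;\frac34)&x_3\ge0:\ \theta-\frac12
\end{array}
\]
The trees $(e_2;0)$ and $(e_2;1)$ are obtained by exchanging $x_1$ and $x_2$.

Take $\pi$ invariant under this exchange, with total masses $\pi_{\rm I},\pi_{\rm II},\pi_{\rm III}$ on the three types of trees in the table. Then (\ref{eq:balance}) reads
\[
\pi_{\rm III}=\tfrac38\pi_{\rm I}+\tfrac12\pi_{\rm II},\qquad\pi_{\rm II}=\tfrac58\pi_{\rm I}+\tfrac34\pi_{\rm III}.
\]
With the normalization, this is a nonsingular system whose solution is $(20,29,22)/71$. Since $22/71<1/3$ and $29/71<1/2$, the trees $(e_1;0)$ and $(e_2;0)$ are exactly those that give each word a most probable head. They are the Bayes trees among all trees.

Now replace $z$ by $z+s(-1,-1,2;0)$ for small $s>0$. The projections vary continuously and keep their symmetry. So the perturbed system has a nearby solution $\pi$, with the same Bayes trees. The new score ranks $(e_3;0)$ strictly above both of them.

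It remains to check uniqueness. All multipliers in the table are positive, so each projection stays in the same face for nearby scores. The Hessian of the corresponding loss is the orthogonal projection onto the directions of that face. The third row supplies the directions $e_1-e_2$ and $e_4$, and the second supplies $e_2-e_3$. These span the directions of $\mathcal F$, so the minimizer is unique.
\end{proof}

\end{document}
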